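# Identification of Polygons and Polyhedra with Equivalence and Membership Queries

Claude

*Autonomous unpublished manuscript*

We determine for which $k$ and $d$ the intersections of $k$ halfspaces over the grid $\{0,\dots,n-1\}^d$ can be identified with polylogarithmically many equivalence and membership queries, when every hypothesis must itself be an intersection of $k$ halfspaces. In the plane, an optimal number of $O(k\log n)$ queries suffices, with no assumption about angles or edge lengths. In every dimension $d\ge 3$, two halfspaces already require $\Omega(n^{d-2})$ queries. For fixed $d\ge6$ and $k\ge 2d+2$ we find the exact exponent: the complexity is $n^{d-1+o(1)}$. Boxes in general position undergo the same change between dimensions two and three.

## 1. INTRODUCTION

We study two concept classes over the grid $G=\{0,\dots,n-1\}^d$, where the dimension $d\ge2$ is fixed:

$$k\text{-HALFSPACE}_n^d:=\big\{\{x\in G\mid h_1(x)\ge0,\dots,h_k(x)\ge 0\}\ \big|\ h_1,\dots,h_k\text{ affine}\big\},$$

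$$\text{GP-BOX}_n^d:=\{\mathcal R\cap G\mid \mathcal R\text{ is a rectangular box of arbitrary orientation}\}.$$

The learning model is that of Angluin [Ang88]. A learner must identify a target $C_T$ from a known class $\mathcal C$. A *membership query* asks whether a grid point lies in $C_T$. An *equivalence query* proposes a hypothesis $H\in\mathcal C$, and the reply is either "yes" or a point of $H\triangle C_T$. We write $\text{LC-MEMB}(\mathcal C)$ for the worst-case number of queries of the best learner. A concept from either class can be described with $O(\log n)$ bits per halfspace, so a fast learner should use polylogarithmically many queries.

Maass and Turán showed that $O(\log n)$ equivalence queries suffice for one halfspace [MT94b], while $\Omega(n)$ are necessary for two halfplanes or for a rectangle in general position [MT94a]. Bultman and Maass [BM95] set out to remove this difficulty with membership queries. Given one positive point, they identify a polygon with $O(k(1/\rho+\log n))$ queries if its angles lie in $[\rho,\pi-\rho]$ and its edges have length at least $16\lceil1/\rho\rceil$. They also identify rectangles with sides of length at least 1 using $O(\log n)$ queries. Restrictions of this kind are unavoidable with membership queries alone (see also [Zam16]).

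Later algorithms for polyhedra change the model. They use superset or disjointness queries [Heg94], hypotheses from a larger class [BBK97], or query points outside the grid [KP98, GK00]. For the unrestricted classes with $k\ge 2$ in the original model, we know of neither an earlier polylogarithmic upper bound nor an $n^{\Omega(1)}$ lower bound in any fixed dimension.

In this paper we settle when fast identification is possible: *for fixed $k$ and $d\ge2$, $\text{LC-MEMB}(k\text{-HALFSPACE}_n^d)$ is polylogarithmic in $n$ if and only if $k=1$ or $d=2$.*

By the general theory of [Heg95, HPRW96], the issue is whether every set outside the class can be shown to be so by the labels of a few points. In Section 2 we prove that in the plane a constant number of points near each vertex is enough. A polygon can hide extra points beyond the middle of an edge, but one of its halfplanes can then be turned to remove them.

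In Section 3 we show that this repair is impossible in space. We construct a wedge with a few extra points that can be moved to $\Omega(n^{d-2})$ places but cannot be removed. In Section 4 we let the extra points range over a whole layer of the grid, and we prove an upper bound with the same exponent. Section 5 treats boxes.

We call $S\subseteq G$ *convex* if $S=\operatorname{conv}(S)\cap\mathbb Z^d$. An affine function $h$ *removes* $x$ if $h(x)<0$. Two elementary facts will be used.

**(F1)** Every halfspace over $G$ can be given by integer coefficients of size $n^{O(1)}$ (see the proof of Theorem 3 in [CZ16]). Hence $\log|k\text{-HALFSPACE}_n^d|=O(k\log n)$.

**(F2)** For $k\ge2$, the class $k\text{-HALFSPACE}_n^d$ is closed under intersection with an affine subspace $E$. Indeed, choose an affine $\psi$ whose zeros in $G$ are $E\cap G$, and replace $h_1,h_2$ by $h_1+M\psi$ and $h_2-M\psi$ for large $M$.

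## 2. FAST IDENTIFICATION OF ARBITRARY POLYGONS

**THEOREM 2.1.** *For all $k,n\ge2$,*
$$\text{LC-MEMB}(k\text{-HALFSPACE}_n^2)=O(k\log n),$$
*and this is optimal for $k\le n^{1/3}$. There is also a learning algorithm whose numbers of queries and computation steps are both polynomial in $k$ and $\log n$, and which presents each hypothesis as a list of $k$ inequalities.*

*Proof.* For the lower bound, let $L$ be the largest power of 2 not exceeding $n/k^2$. For $0\le i<k$ put $\ell_i(x,y)=y-ix+Li(i+1)/2$, and consider the concepts
$$\{n\ell_i(x,y)+\tau_i-x\ge0\ \text{ for all } i\},\qquad \tau_i\in\{iL,\dots,(i+1)L-1\}.$$
A lattice point with $\ell_i=0$ and $iL<x<(i+1)L$ lies in $G$, and it is positive exactly when $x\le\tau_i$. No other label depends on the $\tau_i$. The adversary keeps an interval of possible values for each $\tau_i$ and halves at most one interval per query. It answers an equivalence query with the point that separates the two halves of some interval. Thus $k\log_2 L$ queries are needed.

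For the upper bounds, let $S$ be convex and not contained in a line, and let $P=\operatorname{conv}S$. The *edge function* of an edge of $P$ is the affine function with coprime integer coefficients that vanishes on the edge and is positive inside $P$.

Consider a vertex $v$. Let $s,t$ be the primitive lattice vectors along the edges leaving $v$. Let $\alpha$ and $\beta$ be the functions of the edges along $t$ and $s$, respectively. Consecutive lattice points on the line $\alpha=-1$ differ by $t$, so their $\beta$-values differ by $D=|\det(s,t)|\ge 1$.

The *guards* of $v$ are the first three grid points with $\alpha=-1$ and $\beta\ge-1$, in order of increasing $\beta$, together with the three points obtained by exchanging $\alpha$ and $\beta$. If fewer exist, we take all of them. Guards lie outside $S$ and depend only on $v,s,t$.

We need the following observation:

$(*)$ If $x$ is a lattice point with $\alpha(x)=-r<0$, then $\operatorname{conv}\{v,v+t,x\}$ contains a lattice point $y=v+(x-v)/r+\theta t$ with $0\le\theta<1$. In particular, $\alpha(y)=-1$.

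To see this, take lattice coordinates with $v=(0,0)$, $t=(1,0)$, $x=(p,r)$, and let $y=(\lceil p/r\rceil,1)$.

**LEMMA 2.2.** *If a convex set $C\subseteq G$ contains $v,v+s,v+t$ and no guard of $v$, then $v$ is a vertex of $\operatorname{conv}C$.*

*Proof.* We show that $\alpha+\beta>0$ on $C\setminus\{v\}$. Suppose this fails at $x$. By symmetry assume $\alpha(x)\le\beta(x)$. Then $\alpha(x)=-r<0$ and $|\beta(x)|\le r$. The point $y\in C$ from $(*)$ satisfies $-1\le\beta(y)<1+D$. The fourth lattice point with $\alpha=-1$ and $\beta\ge-1$ has $\beta\ge3D-1\ge1+D$. Hence $y$ is a guard, a contradiction. ∎

**LEMMA 2.3.** *If some $C\in k\text{-HALFSPACE}_n^2$ contains $S$ and none of the guards of $S$, then $S\in k\text{-HALFSPACE}_n^2$.*

*Proof.* Call $x\in G\setminus S$ a *rim point* if all edge functions are at least $-1$ at $x$. Every convex subset of $G$ that properly contains $S$ contains a rim point (this is known; see [Zam16, Wel15]). Indeed, choose an extra point $x$ for which $\operatorname{conv}(S\cup\{x\})$ has the fewest lattice points. If an edge function were below $-1$ at $x$, then $(*)$ would give a better choice.

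Let $h_1,\dots,h_k$ define $C$. Call an edge *bad* if its function $\alpha$ equals $-1$ at some rim point $y\in C$. Let $v$ be the first endpoint of this edge in counterclockwise order, and let $\beta$ be the function of the other edge at $v$.

Since $y$ is not a guard, three guards precede it on the line $\alpha=-1$. The third one, $z$, satisfies $1\le\beta(z)<\beta(y)$. Choose a function $h_i$ that removes $z$, and write
$$h_i=c+a\alpha+b\beta,\qquad c=h_i(v)\ge0 .$$
From $h_i(z)<0\le h_i(y)$ we obtain first $b>0$, and then $a>c+b\beta(z)\ge b$.

Thus $v$ is the unique minimizer of $h_i$ on $P$, so different bad edges choose different indices $i$. Moreover, $h_i\ge a-b>0$ at every rim point with $\alpha\ge1$.

For every bad edge, replace its function $h_i$ by $h_i+M\alpha$ with $M$ large. The new function is nonnegative on $S$ and removes all grid points with $\alpha<0$. It also removes every rim point that $h_i$ removed, since these have $\alpha\le0$. The resulting concept contains $S$ and no rim point, so it equals $S$. ∎

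The learner follows the halving strategy [Ang88, Lit88]. In each round, $S$ is the set of points that belong to more than half of the concepts consistent with all earlier answers. The round ends as soon as an answer contradicts $S$.

1. If $S$ is not convex, choose a lattice point outside $S$ that lies in the convex hull of at most three points of $S$. Query all these points. Some answer contradicts $S$.
2. If $S$ is convex and lies in a line, it is a concept by (F2). Ask the equivalence query $S$.
3. Otherwise, test every triple of consecutive vertices of $\operatorname{conv}S$ that has not *passed* in an earlier round. The test queries $v,v+s,v+t$ and the guards of $v$, for each of the three vertices $v$. The triple passes if all answers agree with $S$. Once all triples have passed, Lemma 2.3 applies with $C=C_T$, and we ask the equivalence query $S$.

Every round identifies $C_T$ or halves the number of consistent concepts. By (F1) there are $O(k\log n)$ rounds. Apart from tests that are passed, each round uses $O(1)$ queries. It remains to count the triples that pass.

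The convex hull of the points of $\{0,\dots,n-1\}^2$ satisfying $k$ linear inequalities has $m=O(k\log n)$ vertices [CZ16, Theorem 3]. By Lemma 2.2, a passed triple $(u,v,u')$ consists of vertices of $\operatorname{conv}C_T$. Its points are known to be positive, so they belong to $S$ in all later rounds.

Draw the segments $uv$ and $vu'$ for all passed triples. When a segment is drawn, it is an edge of a polygon containing all segments drawn before. Hence no two segments cross, and there are fewer than $2m$ of them. For fixed $v$, the angles of the passed triples $(u,v,u')$ increase strictly under inclusion. Each therefore has a side not used by the earlier ones. So fewer than $4m$ triples pass, which proves the bound $O(k\log n)$.

For the claim about computation steps we use a lemma that holds in every dimension. It follows the convex hull scheme of [Heg94] and uses the reflection argument of [She81, HL83].

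**LEMMA 2.4.** *Let $C_T\in k\text{-HALFSPACE}_n^d$. Suppose that a procedure, given $Z\subseteq C_T$, finds a point of $C_T\setminus\operatorname{conv}Z$ or establishes that none exists. Then $C_T$ can be identified with $N=O((k\log n)^d)$ calls on sets of size at most $N$, together with $O(N^2\log n)$ membership queries and polynomially many further steps.*

*Proof.* Start with $Z=\emptyset$. When the procedure returns $y$, replace $y$ by $2y-z$ as long as some $z\in Z$ has $2y-z\in C_T$. Then add $y$ to $Z$. Each replacement at least doubles the distance from $y$ to $\operatorname{conv}Z$. This distance is initially at least $n^{-O(1)}$ by Cramer's rule, so there are $O(\log n)$ replacements.

By (F1), $C_T$ is the set of integer solutions of $k+2d$ inequalities $\ell_i\ge0$ with integer coefficients of size $n^{O(1)}$. The $O(k\log n)$ relevant hyperplanes $\ell_i=2^r-\frac12$, $r\ge0$, form $O((k\log n)^d)$ cells. If $y,z\in C_T$ share a cell, then $\ell_i(z)\le2\ell_i(y)$ for all $i$, and so $2y-z\in C_T$. Hence $Z$ has at most one point in each cell. ∎

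In the plane, the procedure sets $S=G\cap\operatorname{conv}Z$. If $S$ lies in a line, it asks the equivalence query $S$. Otherwise it computes the guards with the Euclidean algorithm and queries them. If none is positive, it asks the equivalence query $S$. Every counterexample is positive.

To write $S$ with $k$ inequalities in the last case, we first find $k$ halfplanes that contain $S$ and exclude the guards. The directions that separate a given guard from $S$ form an open circular arc. The target shows that $k$ directions suffice to meet all these arcs. We find such directions by trying each gap between arc endpoints for the first one and choosing the others greedily. The proof of Lemma 2.3 then gives the required inequalities in polynomial time. Theorem 2.1 is proved. ∎

## 3. A LOWER BOUND FOR TWO HALFSPACES IN SPACE

From now on $k$ is fixed and $n$ is sufficiently large.

**THEOREM 3.1.** *For $k\ge2$ and $d\ge3$,*
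$$\text{LC-MEMB}(k\text{-HALFSPACE}_n^d)=\Omega(n^{d-2}).$$

*Proof.* We use a standard adversary argument (cf. [Ang88, HPRW96]).

**LEMMA 3.2.** *Let $S\subseteq G$ with $S\notin\mathcal C$, and let $(C_t)_{t\in T}$ be a finite family of concepts from $\mathcal C$. If every point lies in $C_t\triangle S$ for at most $r$ indices $t$, then $\text{LC-MEMB}(\mathcal C)\ge|T|/r-1$.*

*Proof.* Answer all queries according to $S$. Every hypothesis differs from $S$, so each answer reveals the label of one point and eliminates at most $r$ indices. While more than $r$ indices remain, they cannot all name the same concept, because that concept would differ from $S$ somewhere. ∎

We first take $k=2$. The concepts will be almost flat wedges whose boundaries cross only three layers of the grid. Put
$$s=d-2,\quad c=\lfloor n/2\rfloor,\quad R=\lfloor0.3n\rfloor,\quad A=\lfloor0.15n\rfloor,\quad B=\lfloor n/4\rfloor,\quad U=B^{s-1}.$$
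Introduce affine coordinates $(Y,j,\xi)$, with $\xi\in\mathbb R^s$, by
$$x_1=c+\xi_1+RY+\tfrac12(j+Y-1),\qquad x_2=c+\xi_1-RY,$$
$$x_3=n-2+Y,\qquad x_{i+2}=c+\xi_i\quad(2\le i\le s).$$
The lattice points are the integer triples $(Y,j,\xi)$ with $Y+j$ odd, and $Y\le1$ on $G$. Let $\varphi(\xi)=\sum_iB^{s-i}\xi_i$. On $G$ we have $\varphi(\xi)=U(\xi_1+O(1))$. For each integer $t$ with $|t|\le Un/20$, define
$$C_t=\{(Y,j,\xi)\in G:\ |\varphi(\xi)-tY|\le AUj+s\}.$$
This is a family of $\Omega(n^{d-2})$ intersections of two halfspaces. Call a grid point a *ridge point* if $Y=\pm1$ and $j=0$. Each ridge point belongs to $C_t$ for at most $2s+1$ values of $t$. So the case $k=2$ follows from Lemma 3.2 and the next two lemmas.

**LEMMA 3.3.** *The set $S$ obtained from $C_t$ by deleting its ridge points does not depend on $t$. It contains all grid points with $Y\le-2$, and all grid points with $Y=\pm1$ and $j\ge2$.*

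*Proof.* For $Y=0$ the inequality does not involve $t$.

For $Y=\pm1$, the coordinate $j$ is even. If $j\le-2$, the right side is negative. If $j\ge2$, the bounds on $x_1$ and $x_2$ give $|\xi_1|\le0.2n+j/2+O(1)$. The left side is then at most $U(0.25n+j/2+O(1))\le AUj$.

For $Y\le-2$, the bound $x_1-x_2>-n$ gives $j>4R|Y|-2n\ge0.1n|Y|$. The left side is at most $Un|Y|\le AUj$. ∎

**LEMMA 3.4.** *No intersection of two halfspaces agrees with $S$ on the layers $Y=-1,0,1$.*

*Proof.* Suppose $\{f\ge0,\ g\ge0\}$ does. Let $e_1,\dots,e_s$ be the unit vectors of the $\xi$-coordinates. The points
$$p=(0,1,Ae_1+se_s),\qquad q=(0,3,3Ae_1+se_s)$$
lie in $S$, while $p+e_s$ and $q+e_s$ lie in $G\setminus S$. A function that removes one of the latter points decreases in direction $e_s$. The mirror images of these four points under $\xi\mapsto-\xi$ require a function that increases in this direction. So we may name and scale the functions so that a step $e_s$ lowers $f$ by 1 and raises $g$ by 1. Then
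$$0\le f(p)<1,\qquad 0\le f(q)<1,$$
and the same holds for $g$ at the mirror images.

Let $o=(0,0,0)$. Since $(3p-q)/2=o+se_s$, we get $2f(o)=3f(p)-f(q)+2s>2s-1$. Arguing in the same way for $g$, we have
$$2f(o)>s,\qquad 2g(o)>s. \tag{1}$$

For $1\le i<s$, put $v_i=e_i-Be_{i+1}$. Both $p+v_i$ and $p-v_i$ lie in $S$, so a step $v_i$ changes $f$ by less than 1. The same holds for $g$.

Now count in base $B$ from $\xi^0=-Ae_1$ to $\xi^N=Ae_1$, keeping the digits $\xi_2,\dots,\xi_s$ in $\{0,\dots,B-1\}$. A step with $l$ carries equals $e_s+v_{s-l}+\dots+v_{s-1}$, where $l\le s-1$. It therefore changes each of $f$ and $g$ by at most $s$.

The ridge points $y_r=(1,0,\xi^r)$ and $y'_r=(-1,0,-\xi^r)$ have midpoint $o$, and each is removed by $f$ or $g$. By (1),
$$f(y_r)<0\ \Longrightarrow\ f(y'_r)>0\ \Longrightarrow\ g(y'_r)<0\ \Longrightarrow\ g(y_r)>s .$$
In that case $g$ is positive at the neighbors $y_{r\pm1}$, so $f$ removes them too. Hence $f$ removes all $y_r$ or none. If it removes none, then $g$ removes all $y_r$, and (1) forces $f$ to remove all $y'_r$.

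Either way, $f$ removes a point $y=(\pm1,0,-Ae_1)$. Since $f(q+e_s)<0\le f(p)$, it also removes
$$y+(q+e_s-p)=(\pm1,\,2,\,Ae_1+e_s).$$
This grid point lies in $S$ by Lemma 3.3, a contradiction. ∎

For $k>2$ we give the additional halfspaces other points to remove. Put $L=4k$ and
$$K=\{x\in G\mid x_3>2ix_1/L-2i^2\ \text{ for } i=1,\dots,k-2\}.$$
This intersection of $k-2$ halfspaces contains all grid points with $x_3\ge n/2$. Let $q_i\notin K$ be the point with $x_1=2Li$, $x_3=2i^2$, and all other coordinates 0.

The midpoint of any two distinct $q_i$ lies in $S\cap K$. So an affine function that is nonnegative on $S\cap K$ removes at most one $q_i$. If it removes one, then it removes no grid point with $Y\ge-1$, because the entire layer $Y=-2$ lies in $S\cap K$. Thus a description of $S\cap K$ by $k$ halfspaces would leave at most two for the layers $Y=-1,0,1$, contrary to Lemma 3.4. Apply Lemma 3.2 to $S\cap K$ and the concepts $C_t\cap K$. Theorem 3.1 is proved. ∎

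## 4. THE EXACT EXPONENT FOR POLYHEDRA

**THEOREM 4.1.** *For $k\ge2$ and $d\ge3$,*
$$\text{LC-MEMB}(k\text{-HALFSPACE}_n^d)\le n^{d-1+o(1)}.$$
*If $d\ge6$ and $k\ge2d+2$, then also $\text{LC-MEMB}(k\text{-HALFSPACE}_n^d)=\Omega(n^{d-1})$.*

*Proof (of the upper bound).* We give the procedure required by Lemma 2.4. If $Z=\emptyset$, ask the equivalence query $\emptyset$. If the affine hull $E$ of $Z$ is a proper subspace, query its at most $n^{d-1}$ grid points. If this gives no positive point outside $\operatorname{conv}Z$, ask the equivalence query $C_T\cap E$, which is permitted by (F2).

Otherwise $\operatorname{conv}Z$ is full-dimensional and has polylogarithmically many facets. Fix a facet and $d$ affinely independent vertices $u_1,\dots,u_d$ of it. Let $h$ be the affine function with coprime integer coefficients that vanishes on the facet and is negative inside.

Suppose $C_T$ has a point with $h>0$, and let $y$ be one with $h(y)$ smallest. Then $\operatorname{conv}\{u_1,\dots,u_d,y\}$ has no interior lattice point. Khinchine's flatness theorem (see [KL88]) states that, on any convex body without interior lattice points, some nonzero integer linear form varies by at most a constant $\omega_d$. So there is a nonconstant integer affine function $g$ with $g(y)=0$ and $|g(u_i)|\le\omega_d$ for all $i$.

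There are $O(1)$ possible vectors $(g(u_1),\dots,g(u_d))$. The integer affine functions with a given vector have the form $g_0+jh$ with $j\in\mathbb Z$. By Cramer's rule we can take $g_0$ with coefficients of size $n^{O(1)}$. Call $y\in G$ a *candidate* if $h(y)>0$ and some nonconstant $g_0+jh$ vanishes at $y$.

To count the candidates for a given $g_0$, choose a coordinate in which $h$ has a coefficient $\eta\ne0$. Let $\gamma$ be the corresponding coefficient of $g_0$. The function $\rho=\eta g_0-\gamma h$ is constant on each of the $n^{d-1}$ grid lines in this direction, and $h(y)$ divides $\rho(y)$ for every candidate $y$. An integer of size $n^{O(1)}$ other than zero has $n^{o(1)}$ divisors, so a line with $\rho\ne0$ contains $n^{o(1)}$ candidates. A candidate with $\rho(y)=0$ has $j=-\gamma/\eta$, so all such candidates lie in one hyperplane.

The procedure queries the $n^{d-1+o(1)}$ candidates of all facets. If none is positive, then $C_T\subseteq\operatorname{conv}Z$. ∎

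For the lower bound we need to know that a large flat piece of boundary almost determines the halfspace responsible for it.

**LEMMA 4.2.** *Let $\ell$ be affine, $p\in S$, $\ell(p)=0$, and $\ell(p+e)=-1$. Suppose that $p\pm v_i\in S$ and $\ell(p+v_i)=0$ for vectors $v_1,\dots,v_r$. If an affine function $h$ is nonnegative on $S$ and removes $p+e$, then after positive scaling*
$$|h-\ell|\le1+\sum_i|\lambda_i|\quad\text{at every point }\ p+\mu e+\sum_i\lambda_iv_i .$$

*Proof.* Scale so that $h(p)-h(p+e)=1$. Then $0\le h(p)<1$. Since $h(p\pm v_i)\ge0$, we have $|h(p+v_i)-h(p)|<1$. The bound follows by linearity. ∎

*Proof (of the lower bound in Theorem 4.1).* We build a pyramid whose section in one layer is fixed and whose small tip in the next layer moves freely. Removing the tip would enlarge the section in the layer on the opposite side. There, two further halfspaces allow the section to move but not to grow.

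*Coordinates.* Put $a=x_1-1$ and $b_2=x_2-(n-7)+\lfloor n/4\rfloor x_1$. Let $b_1,z,w_1,\dots,w_{d-4}$ be the other coordinates, each reduced by $\lfloor n/2\rfloor$, and write $u=(b_1,b_2,z,w)$. On $G$ we have $a\ge-1$, and $b_2\le6$ in the layer $a=-1$. Subject to these restrictions, $G$ contains every lattice point with $a\le1$ and $\|u\|_\infty\le n/5$. The *fiber* $(b_1,b_2)$ consists of the points of the layer $a=-1$ with these two coordinates.

Let $U_1,\dots,U_d$ be the following linear forms in $u$. The $d-3$ *upper* forms, for which we set $\sigma_i=1$, are
$$z+w_1,\ \dots,\ z+w_{d-4},\quad z-(w_1+\dots+w_{d-4}).$$
The three *lower* forms, for which we set $\sigma_i=-1$, are
$$-z+(b_1-w_1),\quad -z+(b_2-w_2),\quad -z-(b_1-w_1)-(b_2-w_2).$$
The upper forms have average $z$ and the lower forms have average $-z$. The forms have rank $d-1$, so their only linear relation is that these averages add up to zero.

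Choose integers $\delta\ll\Delta\ll D\ll L\ll n$, all of order $n$. Here $\ll$ means that the ratio is below a sufficiently small constant depending on $d$ and $k$. Then choose a large integer constant $\kappa$. The error terms $O(1)$ below may depend on these ratios, but not on $\kappa$.

*The concepts.* There are $\Omega(n^{d-1})$ vectors $c\in\mathbb Z^{d-1}$ with $|U_i(c)|\le\delta/2$ for all $i$. For each one, let $c_z$ be its $z$-coordinate and put $t_i=U_i(c)+2\kappa+2$. The concept $C_c$ has $d$ *outer* constraints
$$U_i(u)\le L(1-a)+t_ia .$$
Its other constraints apply only in the layer $a=-1$:

- the $d$ *inner* constraints $U_i(u)\le2L-\delta+\Delta(\sigma_ib_1-1)$;
- the *filler* constraints $w_2+2rw_1\le D(1+r^2)$ for $1\le r\le k-2d-2$;
- the *right* constraint: $b_2\ge3b_1$, and in case of equality $z\ge b_1(L-\kappa)+(1-b_1)c_z$;
- the *left* constraint: $b_2\ge-3b_1$, and in case of equality $z\le b_1(L-\kappa)+(1+b_1)(c_z-1)$.

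Each constraint is a single halfspace over $G$. For the last two, add a large multiple of $b_2\mp3b_1$ to the slack of the condition on $z$. To confine a constraint to $a=-1$, add a still larger multiple of $a+1$. Thus $C_c\in k\text{-HALFSPACE}_n^d$.

Averaging the outer constraints shows that $C_c$ has no points with $a\ge2$. In the layer $a=1$ it is the simplex $U_i(u-c)\le2\kappa+2$, which has constant size. In the layer $a=0$ it is the simplex $U_i(u)\le L$.

In the layer $a=-1$, only fibers with $3|b_1|\le b_2\le6$ can meet $C_c$. The outer constraints there imply $|z+c_z|\le2L-2\kappa-2$. Together with the right and left constraints, this excludes the fibers $(0,0)$ and $(\pm2,6)$. The remaining fibers have $|b_1|\le1$. In them the inner constraints imply the outer ones, and the right and left constraints do not depend on $c$.

Hence $S=C_c\cap\{a\le0\}$ is independent of $c$, and every point lies in a bounded number of the sets $C_c\setminus S$. By Lemma 3.2 it suffices to show that $S$ is not a concept. Suppose that $k$ affine functions define it.

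*The $k$ functions are almost determined.* For each constraint we choose a lattice point $p\in S$ where it is tight:

- for an outer constraint, a point near the center of its facet in the layer $a=0$;
- for an inner constraint, a point of the fiber $(0,4)$ with $\|w\|_\infty\le D/(10k)$, at which its form exceeds the other forms with the same $\sigma_i$ by $\Omega(D)$;
- for filler $r$, the point of the fiber $(0,4)$ with $z=0$ and $w=(rD,(1-r^2)D,0,\dots,0)$;
- for the right and left constraints, the points of the fibers $(\pm1,3)$ with $z=\pm(L-\kappa)$ and $w=0$.

At each of these points, all other inequalities on $(z,w)$ that define $S$ have slack $\Omega(D)$.

Apply Lemma 4.2, with $\ell$ the slack of the tight inequality. The vector $e$ is a unit step in $z$, or in $w_2$ for a filler. The $v_i$ are coordinate steps, corrected by multiples of $e$ to keep $\ell=0$. We use steps of length $\delta$ in the remaining coordinates of $(z,w)$. In $b_1$ and $b_2$ we use steps of length $\delta$ for outer constraints, and of length 1 for inner and filler constraints. All these vectors have length $O(\Delta)$, so $p\pm v_i\in S$.

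For each constraint, one of the $k$ functions therefore equals $\ell+O(1)$ after scaling, at all real points with $\|u\|_\infty\le n$ in the following region:

- the layer $a=0$, for an outer constraint;
- the fibers with $|b_1|,|b_2|\le6$, for an inner or filler constraint;
- the fiber $(1,3)$ or $(-1,3)$, for the right or left constraint.

These functions are distinct. Their gradients in $(z,w)$ agree with those of the constraints up to $O(1/n)$. Those gradients point in different directions, except for the outer and inner constraints with the same index. For such a pair, the $b_1$-coefficients are $O(1)$ and $\pm\Delta+O(1)$.

So we have accounted for all $k$ functions. The outer ones have the form
$$L(1-a)+t_ia-U_i(u)+O(1),$$
where the $t_i$ are now unknown real numbers. The right and left functions $g$ and $f$ satisfy
$$g=z-L+\kappa+O(1)\ \text{ on the fiber }(1,3),\qquad f=-z-L+\kappa+O(1)\ \text{ on the fiber }(-1,3). \tag{2}$$
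The fiber $(\sigma_i,4)$ contains a point of $S$ with $U_i=2L-\delta$. Hence $t_i\le2\delta$.

*The tip cannot be removed.* Put $s_i=\max(t_i,-\Delta/2)$. Let $A^+$ and $A^-$ be the averages of the $s_i$ over the upper and lower indices, and let $m=(A^++A^-)/2$.

Solve the equations $U_i=2L-s_i$ for the upper indices in the fiber $(2,6)$. Round the solution to a lattice point and lower $z$ by a sufficiently large constant. This gives a grid point $y^+$ with $z=2L-A^++O(1)$ and $w=O(\Delta)$, which no outer, inner, or filler function removes.

The function $f$ does not remove $y^+$ either. It removes the point of the fiber $(-1,3)$ with $z=\kappa-L+1$ and $w=0$. One third of the way from there to $y^+$ we reach the fiber $(0,4)$, at a point with $z,w=O(\Delta)$. This point lies in $\operatorname{conv}S$, so $f(y^+)>0$.

Since $y^+\notin S$, it follows that $g(y^+)<0$. In the same way, the fiber $(-2,6)$ contains a grid point $y^-$ with $z=-2L+A^-+O(1)$ and $f(y^-)<0$.

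Let $y^0$ be the point of the fiber $(0,0)$ with $w=0$ and $z=\lfloor(A^+-A^-)/2\rfloor$. Applying (2) at the midpoints of $y^0$ and $y^\pm$, we find that both
$$g(y^+)+g(y^0)\qquad\text{and}\qquad f(y^-)+f(y^0)$$
equal $2\kappa-m+O(1)$. The point $y^0$ is not in $S$, and only $f$ or $g$ can remove it. So one of these sums is negative. For large $\kappa$ this gives $m\ge\kappa$.

Since $m>0$ and all $s_i\le2\delta$, we have $s_i\ge-4d\delta>-\Delta/2$. Thus $s_i=t_i$ for all $i$. The equations $U_i(u)=t_i-m$ now respect the only relation among the forms, so they have a solution $u=O(\delta)$. Round it to obtain a grid point $x$ in the layer $a=1$. Every outer function is at least $\kappa-O(1)>0$ at $x$.

Every other function removes its point $p+e$, which lies in the layer $a=-1$ and satisfies $U_i\le2L-\Delta$ for all $i$. The midpoint of that point and $x$ lies in the layer $a=0$ and satisfies $U_i\le L-\Delta/4$. It therefore belongs to $\operatorname{conv}S$, and the function is positive at $x$.

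No function removes $x$, although $x\notin S$. This contradiction proves Theorem 4.1. ∎

*Remark 4.3.* If $3\le d\le5$, or if $d\ge6$ and $2\le k\le2d+1$, our bounds only place the exponent between $d-2$ and $d-1$. We have not determined it in these cases.

## 5. LEARNING BOXES IN GENERAL POSITION

Right angles do not change the dimension at which fast identification becomes impossible. In the next theorem a box may be arbitrarily thin and may extend beyond the grid.

**THEOREM 5.1.** $\text{LC-MEMB}(\text{GP-BOX}_n^2)=\Theta(\log n)$, *whereas* $\text{LC-MEMB}(\text{GP-BOX}_n^d)=\Omega(\sqrt n)$ *for every $d\ge3$.*

*Proof.* Let $d=2$. The initial segments of one row give the lower bound. For the upper bound we use the halving algorithm of Section 2 with additional guards. At each vertex $v$, add the first two grid points $x$ on the line $\alpha=-1$ with $(x-v)\cdot t>0$, ordered in direction $t$. Do the same for the other edge at $v$. Convex sets that lie in a line belong to $\text{GP-BOX}_n^2$, and rectangles are intersections of four halfplanes. So only the analogue of Lemma 2.3 needs proof.

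Suppose a rectangle contains $S$ and no guard. Shrink it, keeping its orientation, to a rectangle $\mathcal R$ all of whose sides touch $P=\operatorname{conv}S$. We claim that $\mathcal R\cap G=S$. Otherwise $\mathcal R$ contains a rim point beyond some edge $vv'$, with edge function $\alpha$.

As in Lemma 2.3, some side of $\mathcal R$ is given by $c+a\alpha+b\beta$ with $a,b>0$. Here $c=0$, since the side touches $P$. The same argument applies at $v'$. Thus the line $\alpha=0$ meets $\mathcal R$ exactly in $vv'$. No side lies entirely in $\alpha<0$, so $\mathcal R\cap\{\alpha\le0\}$ is a right triangle with hypotenuse $vv'$.

One of its acute angles, say the one at $v$, is at least $\pi/4$. The line $\alpha=-1$ has distance at most 1 from $vv'$. Its chord in the triangle therefore begins at an offset in $(0,1]$ from $v$, measured along the edge. Lattice points on this line are at least 1 apart, so the first grid point of the chord is one of the new guards. This contradiction proves the claim.

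Now let $d\ge3$. Translate the coordinates by integers to $(X,Y,z,w)$, with $w\in\mathbb R^{d-3}$. Let $X$ range from about $-0.6n$ to about $0.4n$. Let the other coordinates range from $-N$ to $N$ or $N+1$, where $N=\lfloor(n-1)/2\rfloor$. For a large integer constant $\kappa$, put
$$R=\lceil(N+\sqrt n)/2\rceil,\qquad H=R+\kappa,\qquad \rho=\sqrt{R^2+1},\qquad u=(RX+Y)/\rho .$$
Then $u,z$ are orthonormal coordinates on the plane $\Pi=\{X=RY,\ w=0\}$. For each integer $i$ with $|i|\le\sqrt n/4$, set $m=1+i/R$ and consider
$$|X-RY|\le5,\qquad z\le H+\tfrac12-mu,\qquad -z\le H+\tfrac12-u/m .$$
The three normal directions are orthogonal. Adding faces outside the grid gives a concept $C_i\in\text{GP-BOX}_n^d$.

Grid points with $|X-RY|\le5$ have $-2\le Y\le1$ and $u=X+O(1/n)$. Those with $Y<0$ all lie in $C_i$. Those with $Y=0$ lie in $C_i$ exactly when $|z|\le H-X$. Those with $Y=1$ can lie in $C_i$ only if $|z+i|\le\kappa+O(1)$. By Lemma 3.2 it suffices to show that $S=C_i\cap\{Y\le0\}$ is not a concept. Suppose some box defines it.

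Apply Lemma 4.2 to $\ell=5\mp(X-RY)$ at the points $(\pm5-R,-1,0,0)$. Take for $e$ a unit step in $X$, and for the $v_i$ the vector $(R,1,0,0)$ and steps of length $N$ in $z$ and $w$. We obtain two faces whose unit normals are within $O(1/n)$ of the two unit normals of $X=RY$. They must be opposite faces. Neither removes a point of $\Pi$ with $|Y|\le1$ and $|z|\le N$, since the error bound there is at most 4.

Let $f$ and $g$ be face functions that remove $(0,0,H+1,0)$ and $(0,0,-H-1,0)$, respectively. After scaling, their restrictions to $\Pi$ are
$$f=H_1-m_1u-z,\qquad g=H_2-m_2u+z,\qquad H\le H_1,H_2<H+1 .$$
Since $(-R,-1,\pm N,0)\in S$, we have $m_1,m_2\ge(N-H-1)/\rho\ge1-O(n^{-1/2})$. These two faces are not parallel, so they are perpendicular.

Their $w$-coefficients are $O(1/n)$ by Lemma 4.2, and they are perpendicular to the first pair of faces. Hence their unit normals have components $O(1/n)$ orthogonal to $\Pi$. This yields $m_1m_2=1+O(n^{-2})$. Consequently $m_1,m_2=1+O(n^{-1/2})$, and
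$$m_1+m_2=1+m_1m_2-(m_1-1)(m_2-1)=2+O(1/n),$$
with constants independent of $\kappa$.

On the line $u=\rho$ in $\Pi$, the conditions $f,g\ge0$ therefore define an interval of length at least $2\kappa-O(1)\ge1$. It contains a grid point $x=(R,1,z,0)\notin S$ with $z=O(\sqrt n)$. Both $f$ and $g$ are smaller at $x$ than at the origin, which lies in $S$. So the faces opposite to them do not remove $x$.

Any remaining face has a unit normal orthogonal to the three normal directions already found. Its $(X,Y,z)$-component is therefore $O(1/n)$. The corresponding function is nonnegative at the points $\pm N$ on each $w$-axis, since they lie in $S$. It is thus $\Omega(n)$ at the origin, and it changes by $O(1)$ from there to $x$. No face removes $x$, a contradiction. ∎

## REFERENCES

[Ang88] Angluin, D. (1988), Queries and concept learning, *Mach. Learning* **2**, 319–342.

[BBK97] Ben-David, S., Bshouty, N. H., and Kushilevitz, E. (1997), A composition theorem for learning algorithms with applications to geometric concept classes, *in* "Proc. 29th ACM Symposium on Theory of Computing."

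[BM95] Bultman, W. J., and Maass, W. (1995), Fast identification of geometric objects with membership queries, *Inform. and Comput.* **118**, 48–64.

[CZ16] Chirkov, A. Yu., and Zolotykh, N. Yu. (2016), On the number of irreducible points in polyhedra, *Graphs Combin.* **32**; arXiv:1306.4289.

[GK00] Goldberg, P., and Kwek, S. (2000), The precision of query points as a resource for learning convex polytopes with membership queries, *in* "Proc. 13th Conference on Computational Learning Theory."

[Heg94] Hegedüs, T. (1994), Geometrical concept learning and convex polytopes, *in* "Proc. 7th Conference on Computational Learning Theory," pp. 228–236.

[Heg95] Hegedüs, T. (1995), Generalized teaching dimensions and the query complexity of learning, *in* "Proc. 8th Conference on Computational Learning Theory," pp. 108–117.

[HL83] Hayes, A. C., and Larman, D. G. (1983), The vertices of the knapsack polytope, *Discrete Appl. Math.* **6**, 135–138.

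[HPRW96] Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., and Wilkins, D. (1996), How many queries are needed to learn? *J. Assoc. Comput. Mach.* **43**, 840–862.

[KL88] Kannan, R., and Lovász, L. (1988), Covering minima and lattice-point-free convex bodies, *Ann. of Math.* **128**, 577–602.

[KP98] Kwek, S., and Pitt, L. (1998), PAC learning intersections of halfspaces with membership queries, *Algorithmica* **22**, 53–75.

[Lit88] Littlestone, N. (1988), Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, *Mach. Learning* **2**, 285–318.

[MT94a] Maass, W., and Turán, G. (1994), Algorithms and lower bounds for on-line learning of geometrical concepts, *Mach. Learning* **14**, 251–269.

[MT94b] Maass, W., and Turán, G. (1994), How fast can a threshold gate learn? *in* "Computational Learning Theory and Natural Learning Systems: Constraints and Prospects," MIT Press, Cambridge, MA.

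[She81] Shevchenko, V. N. (1981), On the number of extreme points in integer programming, *Kibernetika*, No. 2, 133–134.

[Wel15] Weltge, S. (2015), "Sizes of Linear Descriptions in Combinatorial Optimization," Ph.D. thesis, Otto-von-Guericke-Universität Magdeburg.

[Zam16] Zamaraeva, E. (2016), On teaching sets of $k$-threshold functions, *Inform. and Comput.* **251**; arXiv:1502.04340.
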